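# Lebesgue Infinite Sums of Convex Functions: Reduction of Subdifferentials to a Single Series Characterizes Separable Banach Spaces

Claude

*Autonomous unpublished manuscript*

Hantoute, Jourani and Vicente-Pérez describe the ε-subdifferential of a Lebesgue sum of proper lsc convex functions by a limiting process over many countable subsums. We show that, on a real Banach space, a single countable subsum always gives the ε-subdifferential at a prescribed point if and only if the space is separable. On every nonseparable Banach space we construct $\aleph_1$ extended-real-valued lsc sublinear functions for which no countable subsum does. No additional set-theoretic axiom is used, although for nonnegative summands the characterization is false under the continuum hypothesis. We also identify the Banach spaces in which the positive parts can always be reduced to countably many, and those in which the negative parts can. Only separable spaces belong to both classes because, as we prove, every nonseparable Banach space with the Kunen–Shelah property has an infinite-dimensional separable quotient.

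*Keywords:* Lebesgue infinite sum, ε-subdifferential, countable reduction, Kunen–Shelah property, separable quotient.

*2020 Mathematics Subject Classification:* 49J52, 46B26, 46N10.

## 1. Introduction

Let $X$ be a real Banach space, and let $f_i:X\to\mathbb R\cup\{+\infty\}$, $i\in I$, be proper lower semicontinuous (lsc) convex functions. We are interested in their Lebesgue sum

$$f:=\sum_{i\in I}f_i^+-\sum_{i\in I}f_i^-,$$

where $(+\infty)-(+\infty)=+\infty$. Series of convex functions are studied in [18], and sums over arbitrary index sets in [6, 7, 10]. The method of Hantoute, Jourani and Vicente-Pérez [6] is to pass from $f$ to countable sums, to which the calculus of convex integrals applies. In [6, Theorem 4.3] the set $\partial_\varepsilon f(x)$, $\varepsilon>0$, is described by the expression

$$\operatorname{cl}\Big(\liminf_{K}\ \operatorname{cl}\bigcup_{J}\partial_\varepsilon\Big(\sum_{i\in K}f_i+\sum_{i\in J}f_i^+\Big)(x)\Big),\tag{1}$$

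where $K$ runs over the finite subsets of $I$, and $J$ over suitable countable subsets of $I\setminus K$. The union collects the positive parts and the lower limit collects the negative parts. An important feature of [6] is that the $f_i$'s need not have summable minorants.

Each term of (1) uses countably many functions, but the whole expression uses all of them. The strongest possible reduction would give one countable set $J\subset I$ such that

$$\partial_\varepsilon f(x)=\partial_\varepsilon\Big(\sum_{i\in J}f_i\Big)(x).\tag{2}$$

Our main result, Theorem 5.3, states that such a set exists for every family and every point where $f$ is finite if and only if $X$ is separable.

The work lies in producing a counterexample on every nonseparable space. If $X$ has an uncountable biorthogonal system, the indicator functions of the kernels of its functionals will do. Todorcevic [17] showed that every nonseparable Banach space has such a system under Martin's Maximum. Under the continuum hypothesis (CH), however, Kunen constructed a nonseparable Banach space that is hereditarily Lindelöf in its weak topology (see [12]). On that space, every sum of nonnegative lsc convex functions equals a countable subsum, and so does every sum with summable continuous affine minorants. A theorem valid in ZFC must therefore use the unrestricted negative parts admitted in [6].

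We treat the two processes in (1) separately and find the exact range of each reduction.

- The positive parts can always be reduced to countably many if and only if $X$ has the Kunen–Shelah property studied in [4] (Theorem 3.2).
- The negative parts can always be reduced to countably many, without changing the conjugate of $f$, if and only if every closed subspace of infinite codimension in $X$ is separable (Theorem 4.5).

It remains to exclude nonseparable spaces with both properties. Such a space would have no infinite-dimensional separable quotient. This alone is not enough, since a space without such quotients has been presented under CH in [13] (see also [1]). We prove in Theorem 5.1 that the dual of every nonseparable Kunen–Shelah space contains $\ell_1$, which yields the missing quotient. To our knowledge this fact is new as well.

Section 2 fixes the notation and states the classical results that we use. Sections 3 and 4 deal with the positive and the negative parts, respectively. Section 5 combines them. Our proofs rely neither on formula (1) nor on [1, 13].

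## 2. Notation and preliminary results

Throughout, $X$ is a real Banach space with dual $X^*$ and closed unit ball $B_X$. The distance from $x$ to a set $A$ is $d(x,A)$, and $\mathrm I_A$ is the indicator function of $A$, equal to $0$ on $A$ and $+\infty$ elsewhere. The annihilator of a subspace $Y$ is $Y^\perp$. The class of proper lsc convex functions on $X$ is $\Gamma_0(X)$.

The conjugate of $\varphi:X\to\overline{\mathbb R}$ is denoted by $\varphi^*$. If $\varphi(x)\in\mathbb R$ and $\varepsilon\ge0$, then

$$\partial_\varepsilon\varphi(x)=\{x^*\in X^*:\varphi(x)+\varphi^*(x^*)\le\langle x^*,x\rangle+\varepsilon\},$$

and $\partial\varphi:=\partial_0\varphi$. When $\varphi$ is positively homogeneous and $\varphi(0)=0$, we have

$$\partial_\varepsilon\varphi(0)=\partial\varphi(0)=\{x^*\in X^*:x^*\le\varphi\}\quad\text{for all }\varepsilon\ge0.\tag{3}$$

We write $\mathcal F(I)$ for the family of non-empty finite subsets of a non-empty set $I$, and $\mathfrak C(I)$ for the family of its non-empty, at most countable subsets. Given $(f_i)_{i\in I}\subset\Gamma_0(X)$ and $J\subset I$, we set

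$$p_J:=\sum_{i\in J}f_i^+,\qquad q_J:=\sum_{i\in J}f_i^-,\qquad f_J:=p_J-q_J,\qquad g_J:=p_I-q_J,$$

where a sum of nonnegative terms is the supremum of its finite subsums. Thus $f=f_I=g_I$. The function $g_J$ keeps all the positive parts, but only the negative parts indexed by $J$.

Each $p_J$ is lsc and convex, and $\operatorname{dom}g_J=\operatorname{dom}p_I=\operatorname{dom}f$. If $J\subset J'$, then $f\le g_{J'}\le g_J$. Since each supremum is approached along a sequence, every countable set $D\subset X$ admits $J\in\mathfrak C(I)$ such that

$$p_J=p_I\quad\text{and}\quad q_J=q_I\quad\text{on }D.\tag{4}$$

We shall use the following exact form of the outer process in (1). Suppose that $f(x)\in\mathbb R$. For $K\in\mathcal F(I)$ we have $g_K=f_K+p_{I\setminus K}$ and $g_K(x)=f(x)+q_{I\setminus K}(x)$. Moreover, $g_J=\inf_{K\in\mathcal F(J)}g_K$ for every non-empty $J\subset I$. Hence

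$$\bigcap_{K\in\mathcal F(J)}\partial_{\varepsilon+q_{I\setminus K}(x)}\,g_K(x)=\{x^*\in X^*:f(x)+g_J^*(x^*)\le\langle x^*,x\rangle+\varepsilon\}.\tag{5}$$

For $J=I$, this set is $\partial_\varepsilon f(x)$.

**Definition 2.1.** The space $X$ has the *Kunen–Shelah property* if every family of closed convex subsets of $X$ has a countable subfamily with the same intersection. It has the *Jónsson property* if every closed subspace of infinite codimension in $X$ is separable.

The first property restates the absence of convex right-separated $\omega_1$-families, for which several equivalent conditions are given in [4]. The name of the second follows the analogy with Jónsson algebras. Separable spaces have both properties.

The next lemma collects three classical theorems. Assertion (i) is the free set theorem (see [3]), (ii) is Rosenthal's theorem [15], and (iii) is due to Johnson–Rosenthal [8] and Hagler–Johnson [5] (see also [11]).

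**Lemma 2.2.**

(i) *If $F_\beta\subset\omega_1$ is finite for each $\beta<\omega_1$, there is an uncountable $\Lambda\subset\omega_1$ such that $\alpha\notin F_\beta$ for all distinct $\alpha,\beta\in\Lambda$.*

(ii) *A Banach space containing a bounded sequence with no weakly Cauchy subsequence contains an isomorphic copy of $\ell_1$.*

(iii) *If $X^*$ contains an isomorphic copy of $\ell_1$, then $X$ has an infinite-dimensional separable quotient.*

## 3. Reduction of the positive parts

We begin with the obstruction to reducing nonnegative sums.

**Proposition 3.1.** *If $X$ fails the Kunen–Shelah property, there are closed convex cones $D_\alpha$, $\alpha<\omega_1$, such that the functions $f_\alpha:=\mathrm I_{D_\alpha}$ satisfy*

$$0\in\partial f_J(0)\subsetneq\partial f(0)\quad\text{for all }J\in\mathfrak C(\omega_1).$$

**Proof.** From a family witnessing the failure, we recursively select closed convex sets $E_\alpha$ and points

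$$u_\alpha\in\Big(\bigcap_{\beta<\alpha}E_\beta\Big)\setminus E_\alpha,\qquad\alpha<\omega_1.$$

Fix $e\in X$ and $e^*\in X^*$ with $\|e\|=\langle e^*,e\rangle=1$. After passing to an uncountable subfamily and reindexing it increasingly, there are $\delta>0$ and $r\in\mathbb R$ such that $d(u_\alpha,E_\alpha)>2\delta$ and $|\langle e^*,u_\alpha\rangle-r|\le\delta$ for all $\alpha$.

The point $v_\alpha:=u_\alpha+(1-\langle e^*,u_\alpha\rangle)e$ lies in the hyperplane $H:=\{e^*=1\}$, within distance $\delta$ of $u_\alpha+(1-r)e$. Hence the continuous convex function $d(\cdot,E_\alpha+(1-r)e)$ exceeds $\delta$ at $v_\alpha$, and is at most $\delta$ at every $v_\beta$ with $\beta>\alpha$. It follows that

$$v_\alpha\notin\overline{\operatorname{co}}\{v_\beta:\beta>\alpha\}.$$

Let $D_\alpha$ be the closed convex cone generated by $\{v_\beta:\beta\ge\alpha\}$. Since $D_\alpha\cap H=\overline{\operatorname{co}}\{v_\beta:\beta\ge\alpha\}$, these cones decrease strictly. For countable $J$, the cone $\bigcap_{\alpha\in J}D_\alpha$ is therefore strictly larger than $\bigcap_{\alpha<\omega_1}D_\alpha$. Their polars are $\partial f_J(0)$ and $\partial f(0)$, so the bipolar theorem gives the conclusion. □

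**Theorem 3.2.** *The following assertions are equivalent.*

(i) *$X$ has the Kunen–Shelah property.*

(ii) *Every family $(f_i)_{i\in I}\subset\Gamma_0(X)$ admits $J\in\mathfrak C(I)$ with $p_J=p_I$.*

(iii) *Whenever $f_i\in\Gamma_0(X)$, $i\in I$, have continuous affine minorants $a_i$ with $\sum_{i\in I}|a_i(x)|<+\infty$ for all $x\in X$, there is $J\in\mathfrak C(I)$ with $f_J=f$.*

(iv) *For every family of nonnegative functions $(f_i)_{i\in I}\subset\Gamma_0(X)$, every $x\in\operatorname{dom}f$ and every $\varepsilon\ge0$, there is $J\in\mathfrak C(I)$ with $\partial_\varepsilon f_J(x)=\partial_\varepsilon f(x)$.*

**Proof.** Assume (i). For each rational $r$, the set $\{p_I\le r\}$ is the intersection of the closed convex sets $\{p_K\le r\}$, $K\in\mathcal F(I)$, and hence of countably many of them. Let $J$ be the union of all the sets $K$ so selected. Then $\{p_J\le r\}\subset\{p_I\le r\}$ for all rational $r$, which gives (ii).

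Assume (ii). Apply it to $(f_i)$ and to $(|a_i|)$, and let $J$ be the union of the two resulting sets. As $\sum_{i\in I}|a_i|$ is finite everywhere, $a_i=0$ for $i\notin J$. Thus $q_J=q_I$ as well as $p_J=p_I$, and (iii) follows.

Clearly (iii) implies (iv). Finally, (iv) implies (i) by Proposition 3.1. □

## 4. Reduction of the negative parts

Our negative summands will be the masses of individual atoms of a measure, taken with a minus sign. The total atomic mass is Choquet's classical example of an affine function that violates the barycentric formula (see [14]). We first place a cone of measures inside $X$, transversally to a given subspace.

Let $Q:=[-1,1]^{\mathbb N}$. Let $\mathcal M$ be the cone of finite nonnegative Borel measures on $Q$, with the topology of convergence on continuous functions, and let $\delta_t$ be the Dirac measure at $t\in Q$. Enumerate the monomials in the coordinates of $Q$ as $(\pi_k)_{k\ge0}$, with $\pi_0=1$.

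Let $Y\subset X$ be a closed subspace of infinite codimension. By lifting and rescaling a biorthogonal sequence of $X/Y$, we obtain a biorthogonal sequence $(z_k,z_k^*)_{k\ge0}$ in $X\times Y^\perp$ with $\sum_k\|z_k\|<+\infty$. We define

$$S\mu:=\sum_{k\ge0}\Big(\int_Q\pi_k\,d\mu\Big)z_k\quad(\mu\in\mathcal M),\qquad C_0:=Y+S(\mathcal M).$$

The map $S$ is continuous, since the series converges uniformly on sets of bounded mass.

**Lemma 4.1.** *The convex cone $C_0$ is closed. Each $x\in C_0$ has a unique decomposition $x=y_x+S\mu_x$ with $y_x\in Y$ and $\mu_x\in\mathcal M$, and $\mu_x(Q)=\langle z_0^*,x\rangle$. The map $x\mapsto(y_x,\mu_x)$ is additive, positively homogeneous and continuous. For each $t\in Q$, the function $x\mapsto\mu_x(\{t\})$ is upper semicontinuous on $C_0$.*

**Proof.** We have $\langle z_k^*,y+S\mu\rangle=\int\pi_k\,d\mu$, and polynomials are dense in $C(Q)$. This gives uniqueness, the formula for the mass, additivity and homogeneity.

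Suppose that $x_j\in C_0$ and $x_j\to x$. The measures $\mu_{x_j}$ have bounded masses and convergent moments, so they converge to some $\mu\in\mathcal M$. Then $y_{x_j}\to x-S\mu$, and this limit belongs to $Y$. This proves closedness and continuity. The last assertion holds because the measure of a closed set is upper semicontinuous on $\mathcal M$. □

We now couple the two components of $C_0$ so that no countable set of atoms suffices.

**Proposition 4.2.** *If $X$ fails the Jónsson property, there are a closed convex cone $C$ and sublinear functions $f_\alpha\in\Gamma_0(X)$, $\alpha<\omega_1$, each with domain $C$ and nonpositive on $C$, such that*

$$\emptyset\ne\partial f(0)\subsetneq\partial f_J(0)\quad\text{for all }J\in\mathfrak C(\omega_1).$$

**Proof.** We use the preceding construction with $Y$ nonseparable. Below we choose vectors $y_\alpha\in B_Y$ and distinct points $t_\alpha\in Q$, $\alpha<\omega_1$. Given these, put

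$$x_\alpha:=y_\alpha+S\delta_{t_\alpha},\qquad Z_\alpha:=\overline{\operatorname{span}}\big(\{z_k:k\ge0\}\cup\{y_\beta:\beta<\alpha\}\big).$$

Each $Z_\alpha$ is separable and contains $S(\mathcal M)$. Let $C\subset C_0$ be the closed convex cone generated by the $x_\alpha$'s, and define

$$f_\alpha(x):=\begin{cases}-\mu_x(\{t_\alpha\}),&x\in C,\\+\infty,&x\notin C.\end{cases}$$

By Lemma 4.1, these functions are sublinear and belong to $\Gamma_0(X)$. We have $f\ge-z_0^*$, with equality at every $x_\alpha$.

Fix $J\in\mathfrak C(\omega_1)$ and set $Q_J:=\{t_\alpha:\alpha\in J\}$. Since $f\le f_J$, we get $-z_0^*\in\partial f(0)\subset\partial f_J(0)$. Also,

$$f_J(x)+\langle z_0^*,x\rangle=\mu_x(Q\setminus Q_J)\quad\text{for }x\in C.$$

Take $\gamma<\omega_1$ larger than every element of $J$. It suffices to find $x^*\in X^*$ such that

$$\langle x^*,x_\gamma\rangle>0\qquad\text{and}\qquad\langle x^*,x\rangle\le\mu_x(Q\setminus Q_J)\ \text{ for all }x\in C,\tag{6}$$

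because then $x^*-z_0^*\in\partial f_J(0)\setminus\partial f(0)$. We distinguish two cases. In both, the choice of the $y_\alpha$'s and $t_\alpha$'s is independent of $J$.

*Case 1: there is a sequence $(\phi_n)\subset B_{X^*}$ such that $\|y\|\le4\sup_n|\langle\phi_n,y\rangle|$ for all $y\in Y$.*

Choose recursively $y_\alpha\in B_Y\setminus Z_\alpha$, and put $t_\alpha:=(\langle\phi_n,y_\alpha\rangle)_n$. These points are distinct because the $\phi_n$'s separate the points of $Y$. The identities

$$\langle\phi_n,y_x\rangle=\int_Q t(n)\,d\mu_x(t),\qquad n\in\mathbb N,$$

hold at every $x_\alpha$, and hence on $C$ by Lemma 4.1. Given $x\in C$, let

$$w:=\sum_{\alpha\in J}\mu_x(\{t_\alpha\})\,y_\alpha\in Y\cap Z_\gamma.$$

Then $\langle\phi_n,y_x-w\rangle=\int_{Q\setminus Q_J}t(n)\,d\mu_x(t)$ for all $n$, so that

$$\|y_x-w\|\le4\mu_x(Q\setminus Q_J).$$

Choose $x^*\in Z_\gamma^\perp$ with $\|x^*\|\le1/4$ and $\langle x^*,y_\gamma\rangle>0$. Since $\langle x^*,x_\gamma\rangle=\langle x^*,y_\gamma\rangle$ and $\langle x^*,x\rangle=\langle x^*,y_x-w\rangle$, we obtain (6).

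*Case 2: there is no such sequence.*

Take any distinct points $t_\alpha$. We choose $y_\alpha$, together with $\psi_\alpha\in B_{X^*}$, by the standard recursion for almost biorthogonal systems (cf. [4]). At stage $\alpha$, take a countable set $N_\alpha\subset B_{X^*}$ that contains all $\psi_\beta$, $\beta<\alpha$, and satisfies $\|z\|=\sup_{\phi\in N_\alpha}|\langle\phi,z\rangle|$ for $z\in Z_\alpha$. By assumption, some unit vector $y_\alpha\in Y$ satisfies $|\langle\phi,y_\alpha\rangle|\le1/4$ for all $\phi\in N_\alpha$. For $z\in Z_\alpha$,

$$\|y_\alpha-z\|\ge\max\{1-\|z\|,\ \|z\|-1/4\}\ge3/8.$$

So we may choose $\psi_\alpha\in B_{X^*}\cap Z_\alpha^\perp$ with $\langle\psi_\alpha,y_\alpha\rangle\ge3/8$.

Put $x^*:=\psi_\gamma-\frac14z_0^*$. The number $\langle x^*,x_\beta\rangle=\langle\psi_\gamma,y_\beta\rangle-1/4$ is nonpositive for $\beta\ne\gamma$, and lies in $[1/8,3/4]$ for $\beta=\gamma$. Thus every $x_\beta$ belongs to

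$$\{x\in C_0:\langle x^*,x\rangle\le\mu_x(\{t_\gamma\})\}.$$

By Lemma 4.1 this set is a closed convex cone, so it contains $C$. As $t_\gamma\notin Q_J$, (6) follows. □

The converse requires two steps. The first is a perturbation argument of Lebow and Schechter [9], which we include for completeness.

**Lemma 4.3.** *Let $X$ have the Jónsson property, and let $T:E\to X$ be a bounded linear operator on a Banach space $E$. If $T(E)$ is nonseparable, then it has finite codimension in $X$.*

**Proof.** Suppose that $T(E)$ has infinite codimension. We construct a biorthogonal sequence $(v_k,v_k^*)_{k\ge1}$ with $\|v_k\|\,\|T^*v_k^*\|\le2^{-k}$.

Given the terms with $j<k$, let $G:=\operatorname{span}\{v_j:j<k\}$ and $Px:=x-\sum_{j<k}\langle v_j^*,x\rangle v_j$. The operator $E\to X/G$ induced by $T$ is not onto, so $T^*$ is not bounded below on $G^\perp$. Choose a unit vector $v_k^*\in G^\perp$ with $\|T^*v_k^*\|\le2^{-k-1}/\|P\|$. Then choose $w$ with $\|w\|\le2$ and $\langle v_k^*,w\rangle=1$, and put $v_k:=Pw$.

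The closed subspace $W:=\bigcap_k\ker v_k^*$ has infinite codimension, so it is separable. For every $e\in E$,

$$Te-\sum_k\langle v_k^*,Te\rangle v_k\in W,$$

and the series converges absolutely. Hence $T(E)\subset W+\overline{\operatorname{span}}\{v_k:k\ge1\}$ is separable. □

The second step uses an infinite version of Radon's partition argument.

**Proposition 4.4.** *Let $X$ have the Jónsson property, and let $(f_i)_{i\in I}\subset\Gamma_0(X)$. Suppose that $C$ is a nonseparable bounded closed convex set on which $\sum_{i\in I}|f_i|\le M<+\infty$. Then there is $J\in\mathfrak C(I)$ such that $q_{I\setminus J}=0$ on $C$.*

**Proof.** The quantity $\sup_Cq_{I\setminus J}$ is non-increasing in $J$, and $\mathfrak C(I)$ is closed under countable unions. So its infimum $c\in[0,M]$ over $\mathfrak C(I)$ is attained at some $J_0$. Suppose that $c>0$.

We choose recursively points $x_\alpha\in C$ and pairwise disjoint finite sets $K_\alpha\subset I\setminus J_0$, $\alpha<\omega_1$, such that, with $h_\alpha:=f_{K_\alpha}$,

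$$h_\alpha(x_\alpha)<-\tfrac34c\qquad\text{and}\qquad x_\alpha\notin\overline{\operatorname{span}}\{x_\beta:\beta<\alpha\}.\tag{7}$$

The first condition can be met by the definition of $c$, because $J_0\cup\bigcup_{\beta<\alpha}K_\beta$ is countable. If the second fails, we move $x_\alpha$ slightly towards a point of $C$ outside that closed span. This preserves the first condition, since $h_\alpha$ is convex and finite on $C$.

For each $\beta$, choose a finite set $F_\beta\subset\omega_1$ with $\sum_{\alpha\notin F_\beta}|h_\alpha(x_\beta)|\le c/8$. Lemma 2.2(i) gives an uncountable $\Lambda\subset\omega_1$ such that

$$\sum_{\alpha\in A}h_\alpha(x_\beta)\le-\tfrac58c\qquad\text{whenever }\beta\in A\subset\Lambda.\tag{8}$$

Split $\Lambda$ into a countably infinite set $\Lambda_0$ and its complement $\Lambda_1$. For $k=0,1$, let $E_k$ be the Banach space of those $\lambda\in\ell_1(\Lambda)$ that are supported in $\Lambda_k$ and have sum zero. Put $T\lambda:=\sum_\beta\lambda_\beta x_\beta$.

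The space $T(E_k)$ contains all differences $x_\beta-x_{\beta'}$ with $\beta,\beta'\in\Lambda_k$. By (7), $T(E_0)$ is infinite-dimensional and $T(E_1)$ is nonseparable. By Lemma 4.3, the two spaces have a nonzero vector in common. Subtracting its two representations gives $\lambda\ne0$ with $\sum_\beta\lambda_\beta=0$ and $T\lambda=0$. After rescaling, $\lambda^+$ and $\lambda^-$ both have sum one, and

$$z:=\sum_\beta\lambda_\beta^+x_\beta=\sum_\beta\lambda_\beta^-x_\beta\in C.$$

Let $A^+$ and $A^-$ be the disjoint supports of $\lambda^+$ and $\lambda^-$. Each $h_\alpha$ is lsc and convex, so it satisfies Jensen's inequality for these countable convex combinations. Together with (8), this gives

$$\sum_{\alpha\in A^\pm}h_\alpha(z)\le\sum_{\beta\in A^\pm}\lambda_\beta^\pm\sum_{\alpha\in A^\pm}h_\alpha(x_\beta)\le-\tfrac58c,$$

where the bound $M$ justifies the interchange of sums. Adding the two inequalities yields $q_{I\setminus J_0}(z)\ge5c/4$, which contradicts the choice of $J_0$. Hence $c=0$. □

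**Theorem 4.5.** *The following assertions are equivalent.*

(i) *$X$ has the Jónsson property.*

(ii) *Every family $(f_i)_{i\in I}\subset\Gamma_0(X)$ admits $J\in\mathfrak C(I)$ with $g_J^*=f^*$.*

(iii) *Every family $(f_i)_{i\in I}\subset\Gamma_0(X)$ admits $J\in\mathfrak C(I)$ such that, for all $x\in f^{-1}(\mathbb R)$ and $\varepsilon\ge0$,*

$$\partial_\varepsilon f(x)=\bigcap_{K\in\mathcal F(J)}\partial_{\varepsilon+q_{I\setminus K}(x)}\Big(\sum_{i\in K}f_i+\sum_{i\in I\setminus K}f_i^+\Big)(x).$$

**Proof.** Assume (i). We prove (ii) by considering three cases.

Suppose first that $\operatorname{dom}f$ is separable. Apply (4) to the first coordinates of a countable dense subset of $\operatorname{epi}f$. For the resulting $J$, the set $\operatorname{epi}g_J$ is dense in $\operatorname{epi}f$, so $g_J^*=f^*$.

Suppose next that $f(x_n)\le-n$ along some bounded sequence $(x_n)$. Applying (4) to this sequence gives $J$ with $g_J^*=f^*\equiv+\infty$.

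In the remaining case, $\operatorname{dom}f$ is nonseparable and $f$ is bounded below on bounded sets. The closed convex sets

$$C_m:=\{x\in X:\|x\|\le m,\ p_I(x)\le m\},\qquad m\ge1,$$

increase to $\operatorname{dom}f$, so they are nonseparable for large $m$. Both $p_I$ and $q_I=p_I-f$ are bounded on $C_m$. Apply Proposition 4.4 to each nonseparable $C_m$, and let $J$ be the union of the resulting sets. Then $q_J=q_I$ on $\operatorname{dom}f$, and so $g_J=f$.

Assertion (iii) follows from (ii) and (5). Finally, if (i) fails, consider the family of Proposition 4.2. For every $J\in\mathfrak C(\omega_1)$ we have $p_J=p_I=\mathrm I_C$, and hence $g_J=f_J$. By (3) and (5), the intersection in (iii) at $x=0$ is $\partial f_J(0)$, which differs from $\partial_\varepsilon f(0)$. □

**Remark 4.6.** A nonseparable space with an infinite-dimensional separable quotient fails the Jónsson property, because the kernel of the quotient map is nonseparable. By [2], this applies to all nonseparable dual spaces, and in particular to the reflexive ones. We make no claim about the existence of nonseparable spaces with the Jónsson property.

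## 5. Reduction of the Lebesgue sum

The next theorem will ensure that at least one of our two constructions is available in every nonseparable space. Its dyadic splitting is in the spirit of Stegall's construction in nonseparable duals [16]. Here we keep track of averages, since the hypothesis concerns only convex sets.

**Theorem 5.1.** *If $X$ is nonseparable and has the Kunen–Shelah property, then $X^*$ contains an isomorphic copy of $\ell_1$.*

**Proof.** The ball $B_X$ is the intersection of the half-spaces $\{\phi\le1\}$, $\phi\in B_{X^*}$, and hence of countably many of them. So there is a countable set $N\subset B_{X^*}$ such that

$$\|x\|=\sup_{\phi\in N}\langle\phi,x\rangle\quad\text{for all }x\in X.$$

An *array of order $n\ge0$* is a map $u:\{-1,1\}^n\to B_X$, and its mean is $m(u):=2^{-n}\sum_su(s)$. Two arrays $u,v$ of order $n$ define the array $[u,v]$ of order $n+1$ by

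$$[u,v](s,-1):=u(s),\qquad[u,v](s,1):=v(s).$$

Call a set $\mathcal U$ of arrays of the same order *large* if, for every separable subspace $Z\subset X$, some $u\in\mathcal U$ satisfies $d(m(u),Z)>1/2$. The set $\mathcal U_0$ of all arrays of order $0$ is large by Riesz's lemma. If a countable union of sets of arrays is large, then so is one of the sets, because countably many separable subspaces span a separable subspace.

*Step 1. If $\mathcal U$ is large, then so is*

$$\mathcal U':=\{[u,v]:u,v\in\mathcal U,\ \|m(v)-m(u)\|>1/2\}.$$

Fix a separable subspace $Z$. Using the Hahn–Banach theorem, choose recursively $u_\alpha\in\mathcal U$ and $\psi_\alpha\in B_{X^*}\cap Z^\perp$, $\alpha<\omega_1$, such that

$$\langle\psi_\alpha,m(u_\alpha)\rangle>1/2\qquad\text{and}\qquad\langle\psi_\alpha,m(u_\beta)\rangle=0\ \text{ for }\beta<\alpha.$$

By the Kunen–Shelah property, the decreasing family $\overline{\operatorname{co}}\{m(u_\beta):\beta\ge\alpha\}$, $\alpha<\omega_1$, is eventually constant. So for some $\alpha$,

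$$m(u_\alpha)\in\overline{\operatorname{co}}\{m(u_\beta):\beta>\alpha\}.$$

Hence $\langle\psi_\alpha,m(u_\beta)\rangle>1/2$ for some $\beta>\alpha$. The functional $\psi_\beta$ shows that $[u_\alpha,u_\beta]\in\mathcal U'$. The functional $\psi_\alpha$ shows that $d(m([u_\alpha,u_\beta]),Z)>1/2$.

*Step 2. Construction of a sequence in $X^*$.*

Let $n\ge1$, and suppose that $\mathcal U_{n-1}$ is a large set of arrays of order $n-1$. For every $w=[u,v]\in\mathcal U_{n-1}'$ there are $\phi\in N$ and $h:\{-1,1\}^n\to\mathbb Q\cap[-1,1]$ such that

$$\langle\phi,m(v)-m(u)\rangle>1/2\qquad\text{and}\qquad|\langle\phi,w(s)\rangle-h(s)|\le1/n\ \text{ for all }s.\tag{9}$$

There are only countably many pairs $(\phi,h)$. By Step 1, for one such pair $(\phi_n,h_n)$, the set $\mathcal U_n$ of those $w\in\mathcal U_{n-1}'$ that satisfy (9) is large. This completes the recursion.

Regard $h_n$ as a function on $\Sigma:=\{-1,1\}^{\mathbb N}$ that depends on the first $n$ coordinates, and give $\Sigma$ the uniform product probability. Applying (9) to any member of $\mathcal U_n$, we get

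$$\int_\Sigma h_n(\sigma)\,\sigma_n\,d\sigma\ge\frac14-\frac1n.\tag{10}$$

Both halves of an array in $\mathcal U_n$ belong to $\mathcal U_{n-1}$. By induction,

$$|\langle\phi_k,w(\sigma_1,\dots,\sigma_n)\rangle-h_k(\sigma)|\le1/k\qquad(w\in\mathcal U_n,\ 1\le k\le n,\ \sigma\in\Sigma).$$

Choose $w_n\in\mathcal U_n$ for each $n$. For $\sigma\in\Sigma$, let $x_\sigma^{**}\in B_{X^{**}}$ be a weak* cluster point of $(w_n(\sigma_1,\dots,\sigma_n))_n$. Then

$$|\langle x_\sigma^{**},\phi_k\rangle-h_k(\sigma)|\le1/k\quad\text{for all }k\ge1.\tag{11}$$

*Step 3. The sequence $(\phi_k)$ has no weakly Cauchy subsequence.*

Suppose that $(\phi_{k_j})_j$ is weakly Cauchy. By (11), the uniformly bounded sequence $(h_{k_j})_j$ converges pointwise on $\Sigma$. Since $h_{k_j}$ does not depend on the coordinate $k_{j+1}$, dominated convergence gives

$$\int_\Sigma h_{k_{j+1}}(\sigma)\,\sigma_{k_{j+1}}\,d\sigma=\int_\Sigma\big(h_{k_{j+1}}(\sigma)-h_{k_j}(\sigma)\big)\,\sigma_{k_{j+1}}\,d\sigma\longrightarrow0.$$

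This contradicts (10). The theorem now follows from Lemma 2.2(ii). □

Together with Lemma 2.2(iii) and Remark 4.6, this gives the following.

**Corollary 5.2.** *Every nonseparable Banach space with the Kunen–Shelah property has an infinite-dimensional separable quotient. Consequently, a Banach space with both the Kunen–Shelah and the Jónsson properties is separable.*

We can now prove the main result.

**Theorem 5.3.** *For a real Banach space $X$, the following assertions are equivalent.*

(i) *$X$ is separable.*

(ii) *Every family $(f_i)_{i\in I}\subset\Gamma_0(X)$ admits $J_0\in\mathfrak C(I)$ such that $f_J^*=f^*$ whenever $J_0\subset J\subset I$.*

(iii) *For every family $(f_i)_{i\in I}\subset\Gamma_0(X)$ and every $x\in f^{-1}(\mathbb R)$, there is $J\in\mathfrak C(I)$ such that*

$$\partial_\varepsilon f(x)=\partial_\varepsilon f_J(x)\quad\text{for all }\varepsilon\ge0.$$

*Moreover, if $X$ is nonseparable, there are sublinear functions $f_\alpha\in\Gamma_0(X)$, $\alpha<\omega_1$, such that $\partial f(0)\ne\emptyset$ and*

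$$\partial_\varepsilon f(0)\ne\partial_\varepsilon f_J(0)\quad\text{for all }J\in\mathfrak C(\omega_1)\text{ and all }\varepsilon\ge0.\tag{12}$$

**Proof.** If $X$ is separable, Theorems 3.2 and 4.5 give $J_0\in\mathfrak C(I)$ with $p_{J_0}=p_I$ and $g_{J_0}^*=f^*$. For $J_0\subset J\subset I$ we then have $f\le f_J=g_J\le g_{J_0}$, which proves (ii).

If (ii) holds, we use (4) to enlarge $J_0$ to a countable set $J$ with $f_J(x)=f(x)$. Since also $f_J^*=f^*$, we obtain (iii).

If $X$ is nonseparable, then by Corollary 5.2 it fails the Kunen–Shelah property or the Jónsson property. Proposition 3.1 or Proposition 4.2, combined with (3), gives a family with $\partial f(0)\ne\emptyset$ that satisfies (12). In particular, (iii) fails. □

The negative parts cannot be dispensed with in this theorem.

**Corollary 5.4.** *If assertion (iii) of Theorem 5.3 is restricted to nonnegative summands, then its equivalence with separability, over all real Banach spaces, is false under CH and true under Martin's Maximum.*

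**Proof.** By Theorem 3.2, the restricted assertion is equivalent to the Kunen–Shelah property. Under CH, Kunen's nonseparable space [12] has this property, because it is weakly hereditarily Lindelöf and closed convex sets are weakly closed.

Under Martin's Maximum, every nonseparable Banach space has an uncountable biorthogonal system $(x_\alpha,x_\alpha^*)$ by [17]. The sets $\ker x_\alpha^*$ then witness the failure of the property. □

Finally, the equality of conjugates in Theorem 5.3(ii) cannot be strengthened to an equality of functions, even on a separable Hilbert space.

**Proposition 5.5.** *If $\dim X<+\infty$, every proper Lebesgue sum of functions in $\Gamma_0(X)$ equals one of its countable subsums. If $\dim X=+\infty$, some proper Lebesgue sum of functions in $\Gamma_0(X)$ is not Borel measurable, and hence is not the Lebesgue sum of any countable family in $\Gamma_0(X)$.*

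**Proof.** Let $\dim X<+\infty$, and take $x_0$ in the relative interior of $\operatorname{dom}f$. By Theorem 3.2 and (4), there is $J\in\mathfrak C(I)$ with $p_J=p_I$ and $q_J(x_0)=q_I(x_0)<+\infty$. For $i\notin J$, the convex function $f_i$ is nonpositive on $\operatorname{dom}f$ and vanishes at $x_0$. It therefore vanishes on all of $\operatorname{dom}f$, and so $f_J=f$.

Let $\dim X=+\infty$, and apply Lemma 4.1 with $Y=\{0\}$. Take a non-Borel set $I\subset Q$. For $t\in I$, put $f_t(x):=-\mu_x(\{t\})$ on $C_0$ and $f_t:=+\infty$ elsewhere. The sum $f$ is proper, since $f\ge-z_0^*$ and $f(0)=0$. The map $t\mapsto S\delta_t$ is continuous on $Q$, and $f(S\delta_t)$ equals $-1$ for $t\in I$ and $0$ otherwise. Hence $f$ is not Borel, whereas every countable Lebesgue sum of lsc functions is. □

**Remark 5.6.** The summands in our counterexamples take the value $+\infty$, and the sum in Proposition 4.2 is not asserted to be lsc away from the origin. Both features are allowed in the setting of [6]. We do not claim that Theorem 5.3 remains true when it is restricted to continuous summands or to lsc sums.
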